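\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SFF}{\mathrm{SFF}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Spontaneously Broken Time Reversal, Spectral Statistics, and the Plateau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A chaotic system that spontaneously breaks time reversal is predicted to have its spectral ramp enhanced by $1+e^{-rT}$, where $r$ is the relaxation rate of the order parameter. Winer and Swingle suggested that the same factor might multiply the whole GOE form factor, even when $1/r$ is comparable to the Heisenberg time $t_H$. This paper solves their two-block Gaussian model in that regime. For large matrices at fixed $rt_H$, we prove an explicit formula for the time-smoothed bulk form factor at every positive value of $T/t_H$. The formula confirms the enhancement at leading order in $T/t_H$ and shows that this is as far as a product formula can go. Any function of $rT$ times any function of $T/t_H$ has a relative error at least of order $T/t_H$, and we find the optimal constant. We also show that the form factor has a corner at $T=t_H/2$ for every finite $rt_H$, where its normalized slope drops by exactly $4e^{-rt_H/4}$.
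\end{abstract}

\section{Introduction}

This paper is concerned with the energy levels of a chaotic system that tunnels slowly between two sectors exchanged by time reversal. Neither sector is time-reversal invariant on its own. Without tunneling the spectrum consists of degenerate pairs with the statistics of the Gaussian unitary ensemble (GUE). With strong tunneling the symmetry is restored, and one expects the Gaussian orthogonal ensemble (GOE). Our purpose is to compute the spectral form factor (SFF) between these limits.

Winer and Swingle~\cite{WS} argued that spontaneous symmetry breaking multiplies the ramp by an enhancement factor, determined by the dynamics of the order parameter. For time reversal they found the factor $1+e^{-rT}$. Their calculation applies well before the Heisenberg time. They left open what happens when the tunneling time and the Heisenberg time are comparable, and offered the guess
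\begin{equation}
\SFF(T)\approx(1+e^{-rT})\,\SFF_{\rm GOE}(T)
\label{eq:guess}
\end{equation}
(Appendix D of~\cite{WS}; the question is repeated in~\cite{thesis}). The guess cannot be exact at $r=0$. The real question is how accurate it is for $rt_H\gtrsim1$, and whether some other enhancement factor would do better.

The classic exact crossovers~\cite{PM} and the recent treatments of slow relaxation near the plateau~\cite{BRP,late} are for the unitary class, whereas here the perturbation is orthogonal. In the orthogonal class, the mixing of two independent GOE blocks has been studied with supersymmetry~\cite{GW}. The splitting of GUE doublets has been observed in microwave billiards with nearly threefold symmetry. Sch\"afer et al.~\cite{Schafer} modeled it by giving each doublet an independent Gaussian splitting. Their form factor has a damped corner at $t_H/2$, but it omits the repulsion between split levels and does not tend to the GOE result. We know of no earlier exact solution of this crossover.

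We now specify the model. Following~\cite{WS}, let
\begin{equation}
H=\begin{pmatrix}H_0&H_1\\H_1&H_0^*\end{pmatrix},\qquad
\SFF(T,f)=\E\,\big|\tr[f(H)e^{-iHT}]\big|^2 .
\label{eq:model}
\end{equation}
Here $H_0$ is an $N\times N$ GUE matrix with $\E|(H_0)_{ab}|^2=1/N$. The matrix $H_1$ is an independent GOE matrix with $\E(H_1)_{ab}^2=(1+\delta_{ab})J^2/N^2$. At energy $E$, the level density, Heisenberg time and relaxation rate are
\[
\rho=\frac N\pi\sqrt{4-E^2},\qquad t_H=2\pi\rho,\qquad r=2\pi\rho J^2/N^2 .
\]
The rate $r$ is twice the one-way golden rule rate. We use the dimensionless variables
\[
\tau=T/t_H,\qquad \gamma=rt_H=4J^2(4-E^2),\qquad \xi=rT=\gamma\tau .
\]

The answer involves two averages over a uniformly random unit vector $v\in\mathbb R^3$. For a positive $3\times3$ matrix $A$, put
\begin{equation}
e_A=e^{-\frac\gamma8(\tr A-v^TAv)},\qquad
W(A)=\Big\langle\big(1+\tfrac\gamma4v^TAv\big)e_A\Big\rangle,\qquad
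V(A)=\Big\langle\frac{1-e_A}{v^TA^{-1}v}\Big\rangle .
\end{equation}
We write $W(\tau,u,w)$ and $V(\tau,u,w)$ for their values at
\[
A=\diag\big(1-w^2,\ (w+2\tau+u)^2-w^2,\ (w+2\tau-u)^2-w^2\big).
\]
Define
\begin{equation}
\begin{split}
K_\gamma(\tau)={}&\min(4\tau,2)-2\tau\int_0^1\frac{1-e^{-\gamma\tau(1+2\tau)(1-y^2)}}{1-y^2}\,dy\\
&+8\tau^2\int_{-1}^1dw\,\sgn(w)\int_0^{(2\tau+w-1)_+}\frac{u\,[1-W(\tau,u,w)]}{(4\tau^2-u^2)^2}\,du\\
&+4\tau^2\,\mathbf 1_{\tau>1/2}\left[\frac{2(2\tau-1)}{(4\tau-1)^2}V(\tau,2\tau-1,0)+\int_0^{2\tau-1}\frac{u\,\partial_\tau V(\tau,u,0)}{(4\tau^2-u^2)^2}\,du\right].
\end{split}
\label{eq:K}
\end{equation}
The first term is the form factor of the unsplit doublets.

\begin{theorem}\label{thm:main}
Fix $J>0$, a real continuous filter $f$ with compact support in $(-2,2)$, and a smoothing function $\varphi\in C_c^\infty(0,\infty)$. Then
\[
\lim_{N\to\infty}\frac1N\int dt\,\varphi(t)\left[\SFF(Nt,f)-\int dE\,f^2(E)\,\rho(E)\,K_{\gamma(E)}\!\left(\frac{Nt}{t_H(E)}\right)\right]=0 .
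\]
\end{theorem}

In this normalization the GOE form factor is $K_{\rm GOE}(\tau)=2\tau-\tau\log(1+2\tau)$ for $\tau\le1$. The next result says how far an enhancement factor can be pushed.

\begin{corollary}\label{cor}
Let $\mathcal I\subset(0,\infty)$ be a compact interval and let $b(\xi)=(2-\xi)/(1+e^\xi)$.
\begin{enumerate}
\item[(a)] As $\tau\to0$, uniformly for $\xi\in\mathcal I$,
\[
K_{\xi/\tau}(\tau)=(1+e^{-\xi})\,K_{\rm GOE}(\tau)\,\big[1+\tau\, b(\xi)+O(\tau^2)\big].
\]
\item[(b)] For any functions $F_1$ and $F_2$,
\[
\liminf_{\tau\to0}\ \frac1\tau\,\sup_{\xi\in\mathcal I}\left|\frac{F_1(\xi)F_2(\tau)}{K_{\xi/\tau}(\tau)}-1\right|\ \ge\ \frac12\Big(\max_{\mathcal I}b-\min_{\mathcal I}b\Big).
\]
Equality is attained with $F_1=1+e^{-\xi}$ and a suitable $F_2$.
\item[(c)] For every $\gamma>0$,
\[
K_\gamma'(\tfrac12+)-K_\gamma'(\tfrac12-)=-4e^{-\gamma/4}.
\]
In particular, at no finite $\gamma$ is $K_\gamma$ a differentiable function times $K_{\rm GOE}$.
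\end{enumerate}
\end{corollary}

The method is to treat tunneling as Dyson Brownian motion and to expand in its decay modes, which are Jack polynomials. Such expansions were used for equilibrium time correlations in~\cite{Ha,LPS}, and for Poisson initial data in~\cite{FN}. An equal-time correlation out of equilibrium requires the expansion of a product of two densities. Our main tool is a closed formula for that expansion.

The plan is as follows. Section~\ref{sec:circle} sets up the problem on a circle and derives the expansion. Section~\ref{sec:finite} turns it into an exact formula at finite $N$, and Section~\ref{sec:large} takes $N$ to infinity. Section~\ref{sec:cor} proves Corollary~\ref{cor}. The appendix shows that the Hamiltonian~\eqref{eq:model} has the same limit as the circle, which completes the proof of Theorem~\ref{thm:main}.

\section{Tunneling as Brownian Motion on a Circle}
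\label{sec:circle}

Let $M=2N$, and consider $M$ points $\zeta_i=e^{2\pi ix_i/M}$ evolving by
\begin{equation}
dx_i=dB_i+\frac{\pi}{2M}\sum_{j\ne i}\cot\frac{\pi(x_i-x_j)}{M}\,ds .
\label{eq:dbm}
\end{equation}
At $s=0$ they are the eigenvalues of an $N\times N$ Haar unitary (the CUE), each taken twice. This equation and its analogue on the line have unique strong solutions with integrable drift, even from degenerate initial data~\cite{CL}. We stop at $s=\gamma/2\pi^2$. With $p_k=\sum_i\zeta_i^k$, our goal is to show that
\begin{equation}
\lim_{N\to\infty}\frac1{M^2}\sum_k\varphi(k/M)\,\E|p_k|^2=\int\varphi(\tau)K_\gamma(\tau)\,d\tau,\qquad\varphi\in C_c^\infty(0,\infty).
\label{eq:goal}
\end{equation}

\subsection{Review of Jack Polynomials}

We use standard facts from~\cite[Ch.~VI]{Mac}; see~\cite{SV} for the Laurent case. The Jack parameter of our problem is $\alpha=2$, but it helps to keep it general at first. Put $\delta=\alpha-1$ and $C=M+\delta$.

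The box $(i,j)$ of a partition has content $c=\alpha(j-1)-(i-1)$. Sums and products over a diagram run over its boxes. We write $\lambda^\pm$ for $\lambda$ with one box added or removed, and $c$ then denotes the content of that box. In terms of arm and leg lengths, let
\[
h_\lambda=\prod_\lambda(\alpha\,{\rm arm}+{\rm leg}+1),\qquad
h'_\lambda=\prod_\lambda(\alpha\,{\rm arm}+{\rm leg}+\alpha),\qquad n_\lambda=h'_\lambda/h_\lambda .
\]

For partitions with total length $\ell(\lambda)+\ell(\mu)\le M$, let $P_{\lambda\mu}$ be the monic Jack Laurent polynomial with index $\kappa=(\lambda_1,\lambda_2,\dots,0,\dots,-\mu_2,-\mu_1)$. These form a basis of the symmetric Laurent polynomials, and depend continuously on $\alpha>0$. They are eigenfunctions of
\[
\mathcal H=\alpha\sum_i(\zeta_i\partial_i)^2+\sum_{i<j}\frac{\zeta_i+\zeta_j}{\zeta_i-\zeta_j}(\zeta_i\partial_i-\zeta_j\partial_j)
\]
with eigenvalue $\sum_\lambda(2c+C)+\sum_\mu(2c+C)$. At $\alpha=2$ the generator of~\eqref{eq:dbm} is $-\pi^2\mathcal H/M^2$. So $\E P_{\lambda\lambda}$ decays by the factor $e^{-\Gamma_\lambda}$, where
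\begin{equation}
\Gamma_\lambda=\frac\gamma{M^2}\sum_\lambda(2c+M+1).
\end{equation}

The ordinary Jack polynomials are $P_\lambda=P_{\lambda\emptyset}$, and $P_{\emptyset\mu}(\zeta)=P_\mu(\zeta^{-1})$. In the Hall inner product, where $\|p_k\|^2=\alpha k$, the $P_\lambda$ are orthogonal with squared norm $n_\lambda$. Also
\begin{equation}
\frac{p_k}k=\sum_{|\lambda|=k}\theta_\lambda P_\lambda,\qquad\theta_\lambda=\frac{\alpha}{h'_\lambda}\prod_{\lambda\setminus(1,1)}c .
\label{eq:theta}
\end{equation}

We encode a diagram by the rational functions
\begin{equation}
S(z)=\frac{z(z-\delta)}{(z-\alpha)(z+1)},\qquad g_\lambda(z)=\prod_\lambda S(z-c),\qquad
G_\lambda(z)=\frac{g_\lambda(z)}z .
\end{equation}
Note that $S(\delta-z)=S(z)$ and $g_\lambda=1+\alpha|\lambda|z^{-2}+O(z^{-3})$. Telescoping along rows gives, for any $n\ge\ell(\lambda)$,
\begin{equation}
G_\lambda(z)=\frac1{z+n}\prod_{i=1}^n\frac{z-\alpha\lambda_i+i}{z-\alpha\lambda_i+i-1}.
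\label{eq:rows}
\end{equation}
Thus $G_\lambda$ has simple poles at the contents of addable boxes, and simple zeros at $c+\delta$ for removable boxes. For a removable box put $d_\lambda(c)=-\Res_{c+\delta}(1/G_\lambda)$. The expansion at infinity gives
\begin{equation}
\sum_{\lambda^-}d_\lambda(c)=\alpha|\lambda| .
\label{eq:sumd}
\end{equation}
Kerov's formulas~\cite{Kerov} for the coefficients in $p_1P_\lambda=\sum U_{\lambda\lambda^+}P_{\lambda^+}$ are
\begin{equation}
U_{\lambda\lambda^+}=\frac{h_{\lambda^+}}{h_\lambda}\Res_cG_\lambda=\frac{h'_\lambda}{h'_{\lambda^+}}\,d_{\lambda^+}(c).
\label{eq:kerov}
\end{equation}

For Laurent polynomials the Pieri rule reads
\begin{equation}
p_1P_{\lambda\mu}=\sum_{\lambda^+}U_{\lambda\lambda^+}P_{\lambda^+\mu}
+\sum_{\mu^-}U_{\mu^-\mu}\frac{n_\mu}{n_{\mu^-}}\frac{G_\lambda(-c-C)}{G_\lambda(-c-M)}P_{\lambda\mu^-}.
\label{eq:pieri}
\end{equation}
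To see this, recall that with $c_i=\alpha\kappa_i-i+1$ the coefficient for raising $\kappa_i$ is
\[
\prod_{j<i}\frac{(c_j-c_i-1)(c_j-c_i-\delta)}{(c_j-c_i)(c_j-c_i-\alpha)}.
\]
For a box added to $\lambda$, this does not involve $\mu$. For a box removed from $\mu$ we have $c_i=-c-C$, and~\eqref{eq:rows} gives the stated dependence on $\lambda$. The value at $\lambda=\emptyset$ follows because $p_1$ and $p_{-1}$ are adjoint in the torus inner product, in which $P_\mu$ has squared norm $n_\mu\prod_\mu\frac{c+M}{c+C}$.

Finally, let $\mathcal E=\alpha\sum_i\zeta_i^2\partial_i$. Since $[\mathcal H,p_1]=2\mathcal E+Cp_1$, the expansion of $\mathcal EP_{\lambda\mu}$ is~\eqref{eq:pieri} with an extra factor $c$ in the first sum and $-c-C$ in the second.

\subsection{Expanding a Product of Two Densities}

Fix $\mu$ and put $\check g(z)=g_\mu(-z-C)$. For a partition $\nu\supseteq\lambda$, of any length, define
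\begin{equation}
\mathcal A_{\nu/\lambda}=\prod_{\nu/\lambda}g_\nu(c),\qquad
\mathcal B_{\nu/\lambda}=\prod_{\nu/\lambda}\check g(c),\qquad
\Omega_{\nu/\lambda}=\mathcal A_{\nu/\lambda}\mathcal B_{\nu/\lambda},\qquad
\Phi_{\lambda\mu}(j)=\sum_{|\nu/\lambda|=j}\Omega_{\nu/\lambda}.
\end{equation}
These weights are products of the kind familiar from instanton counting (compare~\cite{CO}), although we will use no results from that subject.

\begin{proposition}\label{prop:expand}
Let $\alpha>0$ be irrational, let $k,l\ge1$, and let $\lambda,\mu$ be nonempty with $\ell(\lambda)+\ell(\mu)\le M$. The coefficient of $P_{\lambda\mu}$ in $p_kp_{-l}/kl$ is $\theta_\lambda\theta_\mu\Phi_{\lambda\mu}(j)$ if $j=k-|\lambda|=l-|\mu|\ge0$, and is zero otherwise. Moreover,
\begin{equation}
\sum_{|\nu/\lambda|=j}\mathcal A_{\nu/\lambda}=0\qquad(j\ge1).
\label{eq:cancel}
\end{equation}
\end{proposition}

\begin{proof}
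The case $k=1$ follows from~\eqref{eq:theta} and~\eqref{eq:pieri}. We induct on $k$, using
\begin{equation}
\mathcal E\,\frac{p_kp_{-l}}{kl}=\alpha\frac{p_{k+1}p_{-l}}l-\alpha\frac{p_kp_{1-l}}k .
\label{eq:ladder}
\end{equation}
By~\eqref{eq:kerov} and~\eqref{eq:pieri}, the induction step amounts to
\begin{equation}
\begin{split}
\alpha(|\lambda|+j)\Phi_{\lambda\mu}(j)={}&\alpha(|\mu|+j-1)\Phi_{\lambda\mu}(j-1)+\sum_{\lambda^-}d_\lambda(c)\Phi_{\lambda^-\mu}(j)\\
&+\sum_{\mu^+}(\Res_cg_\mu)\frac{g_\lambda(-c-C)}{G_\lambda(-c-M)}\Phi_{\lambda\mu^+}(j-1).
\end{split}
\label{eq:rec}
\end{equation}
Two boundary terms should be absent from this relation, and both vanish automatically. If $\lambda^-=\emptyset$, then $j\ge1$ and $\Phi_{\emptyset\mu}(j)=0$, because $g_\nu(0)=0$. If $\ell(\lambda)+\ell(\mu^+)>M$, then $-c-M=-\ell(\lambda)$ is a pole of $G_\lambda$.

For $j=0$, equation~\eqref{eq:rec} is~\eqref{eq:sumd}. Let $j\ge1$, fix $\nu\supseteq\lambda$ with $|\nu/\lambda|=j-1$, and consider
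\[
\mathcal R(z)=\frac{\check g(z)\,g_\nu(z)}{G_\lambda(z+\delta)}=z+\delta+\frac{\alpha(|\mu|+j-1)}z+O(z^{-2}).
\]
Replacing $\mu$ by $\mu^+$ multiplies $\Omega_{\nu/\lambda}$ by $(g_\nu/g_\lambda)(-c-C)$. So the contribution of $\nu$ to the last sum in~\eqref{eq:rec} is $-\Omega_{\nu/\lambda}$ times the sum of the residues of $\mathcal R$ at the poles of $\check g$.

The other poles of $\mathcal R$ are at the removable boxes of $\lambda$ and the addable boxes of $\nu$. All these poles are distinct, since $\alpha$ is irrational. At the two kinds of box we have, respectively,
\[
\Omega_{\nu/\lambda}\Res_c\mathcal R=-d_\lambda(c)\,\Omega_{\nu/\lambda^-},\qquad
\Omega_{\nu/\lambda}\Res_c\mathcal R=d_{\nu^+}(c)\,\Omega_{\nu^+/\lambda}.
\]
The first is immediate. For the second, $g_{\nu^+}(z)=g_\nu(z)S(z-c)$ and $S(\delta-z)=S(z)$ give
\[
\frac{\Omega_{\nu^+/\lambda}}{\Omega_{\nu/\lambda}}=\check g(c)\,S'(0)\,(\Res_cg_\nu)\,\frac{G_\nu(c+\delta)}{G_\lambda(c+\delta)},\qquad
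d_{\nu^+}(c)=\frac1{S'(0)\,G_\nu(c+\delta)} .
\]

Now apply the residue theorem. The residue at infinity cancels the first term on the right of~\eqref{eq:rec}. The removable boxes of $\lambda$ cancel those terms of the $\lambda^-$ sum with $\nu\supseteq\lambda$. What remains of the right side is
\begin{equation}
\sum_{\nu\supseteq\lambda}\sum_{\nu^+}d_{\nu^+}(c)\,\Omega_{\nu^+/\lambda}
+\sum_{\lambda^-}\ \sum_{\nu\supseteq\lambda^-,\ \nu\not\supseteq\lambda}d_\lambda(c)\,\Omega_{\nu/\lambda^-},
\label{eq:left}
\end{equation}
with $|\nu|=|\lambda|+j-1$ throughout.

In the second sum set $\nu^+=\nu\cup\lambda$. The shapes $\nu^+/\lambda$ and $\nu/\lambda^-$ consist of the same boxes, so
\[
\frac{\Omega_{\nu^+/\lambda}}{\Omega_{\nu/\lambda^-}}=\prod_{c'\in\nu^+/\lambda}S(c'-c)=\lim_{z\to c+\delta}\frac{G_{\nu^+}(z)}{G_\lambda(z)}=\frac{d_\lambda(c)}{d_{\nu^+}(c)}.
\]
Hence~\eqref{eq:left} is the sum of $d_{\nu^+}(c)\Omega_{\nu^+/\lambda}$ over all $\nu^+$ with $|\nu^+/\lambda|=j$ and all removable boxes of $\nu^+$. By~\eqref{eq:sumd}, this is the left side of~\eqref{eq:rec}.

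The same calculation with $\mu=\emptyset$, so that $\check g=1$, gives~\eqref{eq:rec} without its last sum. Induction on $|\lambda|$ and $j$ then gives~\eqref{eq:cancel}.
\end{proof}

\subsection{Averaging Over Degenerate Doublets}

In this subsection $\alpha=2$, and $\E_0$ is the average at $s=0$. First, $\E_0P_{\lambda\mu}=0$ unless $\lambda=\mu$. This is a case of the vanishing integrals of Rains and Vazirani~\cite{RV}, and it has a short group-theoretic proof.

Let $\Sigma$ be the matrix swapping the two halves of $\mathbb C^{2N}$. Evaluated on the spectrum of $g\Sigma g^T\Sigma$, the polynomial with index $\kappa$ is a zonal spherical function of $g\in U(2N)$. It is therefore a matrix element of the representation with highest weight $2\kappa$. For $g$ Haar distributed in $U(N)\times U(N)$, that spectrum is a doubled CUE spectrum. So the average vanishes unless the representation has a $U(N)\times U(N)$ invariant vector. By the Cartan--Helgason theorem, this requires $\kappa_i=-\kappa_{M+1-i}$.

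Write $\E_0P_{\lambda\lambda}=n_\lambda I_\lambda$. Integration by parts in the CUE gives $\E_0[(\mathcal E+Np_1)F]=0$ for every symmetric Laurent polynomial $F$. Take $F=P_{\lambda\lambda^+}$. Only two terms of~\eqref{eq:pieri} survive the average, and we get
\begin{equation}
I_\emptyset=1,\qquad \frac{I_{\lambda^+}}{I_\lambda}=\frac{c+N+1}{c+N}\,\frac{G_\lambda(-c-M-1)}{G_\lambda(-c-M)}.
\label{eq:I}
\end{equation}

\section{The SFF at Finite $N$}
\label{sec:finite}

At $\alpha=2$ the box $(3,2)$ has content zero. Call a nonempty partition a \emph{hook} if it does not contain this box. The operator $\mathcal E$ never adds this box to $\lambda$, so~\eqref{eq:theta} and~\eqref{eq:ladder} show that every nonempty $\lambda$ occurring in $|p_k|^2$ is a hook.

A hook $\lambda$ is specified by its first two rows $a_1,a_2$ and its length $\ell$. Likewise a hook $\nu$ is specified by $b_1,b_2,m$. We encode a single row by $a_2=\ell=1$ (or $b_2=m=1$). This produces a factor $0/0$ in~\eqref{eq:omega} and~\eqref{eq:Omega} below, which is to be read as $1$. Put
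\begin{gather*}
Y_i=N+2a_i-i+1,\qquad Z_i=N+2b_i-i+1,\qquad D=N-\ell,\qquad X=N-m,\\
\beta_n=\frac{(2n-1)!!}{(2n)!!}\sim\frac1{\sqrt{\pi n}},\qquad \tilde\beta_n=\frac{(2n)!!}{(2n+1)!!}\sim\frac{\sqrt\pi}{2\sqrt n}.
\end{gather*}
Evaluating the hook products in~\eqref{eq:theta} gives
\begin{equation}
\omega_\lambda:=\theta_\lambda^2n_\lambda=\frac{4\,\tilde\beta_{a_1-1}\,\beta_{a_2-1}\,(\ell-1)(Y_1-Y_2)}{\prod_{i=1,2}(Y_i-D-1)(Y_i-D-2)}.
\label{eq:omega}
\end{equation}

\begin{proposition}\label{prop:finite}
For all $k,N\ge1$,
\begin{equation}
\E|p_k|^2=4\min(k,N)-k^2\sum_{\text{hooks }\lambda,\ \ell\le N}\omega_\lambda I_\lambda\,(1-e^{-\Gamma_\lambda})\sum_{|\nu|=k}\Omega_{\nu/\lambda}.
\label{eq:finite}
\end{equation}
The inner sum runs over hooks with $b_1\ge a_1\ge b_2\ge a_2$ and with one of four column lengths:
\[
X=D,\quad D-1,\quad -D-2,\quad -D-3,\qquad\text{with weights}\qquad
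\sigma_X=1,\quad-\tfrac{2D+3}{2D+1},\quad\tfrac{2D+3}{2D+1},\quad-1 .
\]
For these hooks,
\begin{equation}
\Omega_{\nu/\lambda}=\sigma_X\,R\,R'\prod_{i=1,2}\frac{(Z_i-D-1)(Y_i-X-2)}{(Z_i-X-1)(Z_i-X-2)}\cdot\frac{(Z_i+D+1)(Y_i+X+1)}{(Y_i+D+1)^2},
\label{eq:Omega}
\end{equation}
where
\[
R=(Z_1-Z_2)\,\beta_{b_1-a_1}\beta_{a_1-b_2}\beta_{b_2-a_2}\tilde\beta_{b_1-a_2},\qquad
R'=\prod_{i,j=1,2}\ \prod_{n=Y_i,Y_i+2,\dots,Z_i-2}\frac{n+Y_j}{n+Y_j+1}.
\]
\end{proposition}

\begin{proof}
Expand $|p_k|^2$ in decay modes and subtract its initial average $4\min(k,N)$. This gives~\eqref{eq:finite}, provided $\Omega_{\nu/\lambda}$ is the limit of the weight in Proposition~\ref{prop:expand}, with $\mu=\lambda$, as $\epsilon=\alpha-2\to0$. It remains to compute that limit. For a hook,~\eqref{eq:rows} becomes
\begin{equation}
g_\lambda(z)=\frac z{z-\epsilon}\cdot\frac{z-\alpha a_1+1}{z-\alpha a_1}\cdot\frac{z-\alpha a_2+2}{z-\alpha a_2+1}\cdot\frac{z+\ell-\alpha}{z+\ell}.
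\label{eq:hookg}
\end{equation}

\emph{The size of $\mathcal B$.} Insert $z=-c-C$ in~\eqref{eq:hookg} and multiply over $\nu/\lambda$, for arbitrary $\nu$. The first factor stays bounded. The next two telescope down each column, leaving a nonzero denominator from the top box. The last telescopes along each row, leaving the denominator $c+C-\ell$ of the leftmost box. This vanishes at $\epsilon=0$ only for the box $(M+2-\ell,1)$. So $\mathcal B=O(1/\epsilon)$. Moreover, since $M+2-\ell\ge\ell+2$, we have $\mathcal B=O(1)$ when $\nu/\lambda$ is a horizontal strip.

\emph{The size of $\mathcal A$.} Use~\eqref{eq:rows} to write out $\prod G_\nu(c)$ over row $i$ of $\nu/\lambda$. For $t\ge1$, row $i+2t$ of $\nu$ gives a denominator of order $\epsilon$ exactly when $\nu_{i+2t}-t\ge\lambda_i$. Row $i+2t-1$ gives a numerator of order $\epsilon$ exactly when $\nu_{i+2t-1}-t\ge\lambda_i$. No other factor vanishes. Each small denominator is thus matched by a small numerator, and $\prod_{\nu/\lambda}G_\nu(c)=O(1)$.

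If $\nu/\lambda$ is not a horizontal strip, take the largest $i$ with $\nu_{i+1}>\lambda_i$. Then $\nu_{i+2}\le\lambda_i$, so the numerator with $t=1$ is unmatched and the product is $O(\epsilon)$. In every case, $\mathcal B\prod G_\nu(c)=O(1)$. If $\nu$ is not a hook, the remaining factor $\prod_{\nu/\lambda}c$ is $O(\epsilon)$, and so $\Omega_{\nu/\lambda}\to0$.

\emph{The value for a hook.} Put $n=c+N$. Omitting the first factor of~\eqref{eq:hookg}, at $\epsilon=0$ we have
\[
g_\nu(c)=\frac{n-X-2}{n-X}\prod_j\frac{n-Z_j+1}{n-Z_j},\qquad
\check g(c)=\frac{n+D+3}{n+D+1}\prod_j\frac{n+Y_j}{n+Y_j+1}.
\]
Outside the first column, row $i$ of $\nu/\lambda$ has $n=Y_i,Y_i+2,\dots,Z_i-2$. Over these boxes the $Z_j$ factors give $R$ if $b_2\le a_1$, and zero otherwise. The $Y_j$ factors give $R'$. The other two factors telescope to
\[
\prod_i\frac{Y_i-X-2}{Z_i-X-2}\cdot\frac{Z_i+D+1}{Y_i+D+1}.
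\]
The first column has $n=D,D-1,\dots,X+1$. There the $Z_j$ and $Y_j$ factors telescope to
\[
\prod_j\frac{Z_j-D-1}{Z_j-X-1}\cdot\frac{Y_j+X+1}{Y_j+D+1}.
\]
The other two factors are singular, so we keep $\epsilon$ in them. They give
\[
\prod_{t=0}^{D-X-1}\frac{t-1-\epsilon}{t+1}\cdot\frac{2D+3-t+2\epsilon}{2D+1-t+\epsilon}.
\]
This product has a zero at $t=1$, a pole at $t=2D+1$ and a zero at $t=2D+3$. Its limit is $\sigma_X$ for the four listed values of $X$, and zero otherwise.

For these four values the omitted factors tend to $1$, except when $\ell=1$ and $X=-D-3$. In that case they are bounded and $Y_2+X+1=0$, so~\eqref{eq:Omega} still holds.
\end{proof}

As a check, take $N=1$, $k=3$ and $\lambda=(1)$. The shapes $\nu=(3),(2,1),(1,1,1)$ have weights $\frac29,-\frac9{28},\frac1{12}$. So the coefficient of $P_{(1)(1)}$ in $|p_3|^2$ is $-\frac17$. This agrees with the expansion of $\cos6\phi$ in Legendre polynomials, which are the decay modes for two levels.

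\section{The SFF at Large $N$}
\label{sec:large}

Let $\psi(\tau)=\tau^2\varphi(\tau)$. By~\eqref{eq:finite}, the left side of~\eqref{eq:goal} is $\int\varphi(\tau)\min(4\tau,2)\,d\tau-\Delta$, where
\begin{equation}
\Delta=\lim_{N\to\infty}\sum_\lambda\omega_\lambda I_\lambda(1-e^{-\Gamma_\lambda})\,\Sigma_\lambda,\qquad
\Sigma_\lambda=\sum_\nu\Omega_{\nu/\lambda}\,\psi(|\nu|/M).
\label{eq:Delta}
\end{equation}
We must show that this limit exists and evaluate it. Only partitions of size at most $k_0=O(N)$ contribute. We will track the dependence on $k_0$, for test functions with $|\psi|\lesssim1$ and $|\psi'|\lesssim M/k_0$, because Section~\ref{sec:cor} needs it. The scaled coordinates are
\[
y_i=Y_i/N,\qquad z_i=Z_i/N,\qquad q=D/N,\qquad w=X/N .
\]

To estimate $I_\lambda$, add the first column of $\lambda$ first. Then~\eqref{eq:I} telescopes to $(N+D+3)/(2D+3)$. Each later box contributes $\frac{(c+N+1)(c+M)}{(c+N)(c+M+1)}(1+O(N^{-2}))$, since $(\log g_\lambda)'=O(N^{-2})$ on $z\le-M$. Hence, uniformly,
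\begin{equation}
I_\lambda=\frac{N+D+3}{2D+3}\prod_{i=1,2}\sqrt{\frac{2y_i}{1+y_i}}\ \big(1+O(1/N)\big).
\label{eq:Iasym}
\end{equation}

\subsection{Controlling the Discrete Sum}

The terms of $\Sigma_\lambda$ have large cancellations. We claim that nevertheless $|I_\lambda\Sigma_\lambda|\lesssim1$.

The factor $R'$ is at most $1$. We have $(Z_1-Z_2)\tilde\beta_{b_1-a_2}\lesssim\sqrt{k_0}$ and $\sum_{b_2}\beta_{a_1-b_2}\beta_{b_2-a_2}=1$. Therefore
\begin{equation}
\sum_{b_1,b_2}R\lesssim k_0 .
\label{eq:sumR}
\end{equation}
For fixed $b_1,b_2$, collect the factors depending on $X$ into
\[
\Psi(X)=\psi\Big(\frac{b_1+b_2+N-X-2}M\Big)\prod_i\frac{(Y_i-X-2)(Y_i+X+1)}{(Z_i-X-1)(Z_i-X-2)} .
\]
The sum over the four values of $X$ is
\begin{equation}
\sum_X\sigma_X\Psi(X)=(2D+3)\left[\frac{\Psi(t-\frac32)-\Psi(-t-\frac32)}{2t}\right]_{t=D+1/2}^{t=D+3/2}.
\label{eq:four}
\end{equation}
If $\ell\ge N/2$, then $\Psi$ is smooth on the scale $N$ throughout $[-D-3,D]$. So~\eqref{eq:four} is $O((2D+3)/N^2)$, and the claim follows from~\eqref{eq:Iasym} and~\eqref{eq:sumR}.

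Now let $\ell<N/2$, so that $I_\lambda\lesssim1$. The terms $X=-D-2$ and $X=-D-3$ in~\eqref{eq:four} add up to $O(1/N)$, and contribute $O(1)$ to $\Sigma_\lambda$. The terms $X=D$ and $X=D-1$ are horizontal strips. We label them $0$ and $1$. For them $\mathcal A$ and $\mathcal B$ have separate limits, with
\[
\mathcal A^{(0)}=R\prod_i\frac{Y_i-D-2}{Z_i-D-2},\qquad
\mathcal A^{(1)}=-R\prod_i\frac{Y_i-D-1}{Z_i-D}.
\]
Comparing the factors gives $|\mathcal A^{(1)}|\le R$ and $|\mathcal A^{(0)}+\mathcal A^{(1)}|\le2R/(Z_2-D)$. These are also the only terms that survive in~\eqref{eq:cancel} at $\alpha=2$.

Let $\mathcal B^*_j$ be the value of $\mathcal B$ when all $j$ added boxes lie in the first row. By~\eqref{eq:cancel}, the horizontal strips contribute
\[
\psi(|\lambda|/M)+\sum_{b_1,b_2}\big(\mathcal A^{(0)}\mathcal F^{(0)}+\mathcal A^{(1)}\mathcal F^{(1)}\big),\qquad
\mathcal F=\big(\mathcal B_{\nu/\lambda}-\mathcal B^*_{|\nu/\lambda|}\big)\,\psi(|\nu|/M).
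\]
Every factor $\check g(c)$ here is $1+O(k_0/N^2)$. Thus
\[
|\mathcal F^{(0)}|\lesssim(b_2-a_2)\,k_0/N^2,\qquad|\mathcal F^{(1)}-\mathcal F^{(0)}|\lesssim k_0/N^2 .
\]
Since $b_2-a_2\le Z_2-D$, each summand is $O(Rk_0/N^2)$. By~\eqref{eq:sumR}, the horizontal strips contribute
\begin{equation}
\psi(|\lambda|/M)+O(k_0^2/N^2).
\label{eq:diag}
\end{equation}
This proves the claim.

Finally, $0\le1-e^{-\Gamma_\lambda}\lesssim\gamma|\lambda|/N$, and so~\eqref{eq:omega} gives
\begin{equation}
\omega_\lambda(1-e^{-\Gamma_\lambda})\lesssim\frac{\gamma}{N\sqrt{a_1a_2}\,(a_2+\ell)}\le\frac\gamma N\,a_1^{-1/2}a_2^{-3/4}\ell^{-3/4}.
\label{eq:dom}
\end{equation}
After rescaling, this bound is integrable. Dominated convergence therefore applies to the outer sum in~\eqref{eq:Delta}.

\subsection{From Sums to Integrals}

Fix $y_1>y_2>1$ and $0<q<1$. The sum over $b_1,b_2$ is a Riemann sum over $z_1>y_1>z_2>y_2$, dominated by inverse square roots at its endpoints. The lattice spacings are $dy_i=dz_i=2/N$ and $dq=1/N$, and
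\begin{gather*}
\omega_\lambda\sim\frac{(1-q)(y_1-y_2)\,dy_1dy_2dq}{\prod_i\sqrt{y_i-1}\,(y_i-q)^2},\qquad
\Gamma_\lambda\to\frac\gamma8(y_1^2+y_2^2-2q^2),\\
R\sim\frac{N(z_1-z_2)\,dz_1dz_2}{2\pi\prod_{i,j}|z_i-y_j|^{1/2}},\qquad
R'\to\prod_{i,j}\sqrt{\frac{y_i+y_j}{z_i+y_j}} .
\end{gather*}
The other factors of~\eqref{eq:Omega} that do not depend on $X$ tend to $\prod_i(z_i^2-q^2)/(y_i+q)^2$. The expression~\eqref{eq:four} is $(2D+3)N^{-2}[\partial_q(Q\Psi_1)+o(1)]$, where
\[
Q=\prod_i(y_i^2-q^2),\qquad
\Psi_1(q)=\frac{\Psi_0(q)-\Psi_0(-q)}{2q},\qquad
\Psi_0(w)=\frac{\psi\big(\frac14(z_1+z_2-2w)\big)}{(z_1-w)^2(z_2-w)^2}.
\]
Multiply these together with~\eqref{eq:Iasym}. Put $z_0=1$ and $A=\diag(A_0,A_1,A_2)$, where $A_a=z_a^2-q^2$. The limiting integrand of $\Delta$ is
\[
\frac{(y_1^2-y_2^2)\,d(y_1^2)\,d(y_2^2)}{2\pi\prod_{a=0}^2\prod_{j=1}^2|z_a^2-y_j^2|^{1/2}}\ \cdot\ (z_1-z_2)\,(1-e^{-\Gamma})\,\frac{\det A}{Q^2}\,\partial_q(Q\Psi_1)\ dq\,dz_1dz_2 .
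\]

The first factor is the uniform probability measure on the unit sphere, in the classical sphero-conal coordinates (the Dixon--Anderson density, see~\cite[Ch.~4]{For}). In these coordinates $y_1^2,y_2^2$ are the eigenvalues of $\diag(1,z_1^2,z_2^2)$ compressed to the plane $v^\perp$. The trace and determinant of the compression of $A$ give
\[
e^{-\Gamma}=e_A,\qquad Q=\det A\cdot v^TA^{-1}v .
\]
The outer integral over $(y_1,y_2,q)$ converges absolutely, so we may cut it off at $q=q_*<1$. With the cutoff, the whole integral converges absolutely and can be reordered:
\begin{equation}
\Delta=\lim_{q_*\uparrow1}\int_{z_1>z_2>1}dz_1dz_2\,(z_1-z_2)\int_0^{q_*}dq\,\Big\langle(1-e_A)\frac{\det A}{Q^2}\,\partial_q(Q\Psi_1)\Big\rangle .
\label{eq:sphere}
\end{equation}

\subsection{Removing the Derivative}

We integrate by parts in $q$. Direct differentiation gives
\[
Q\,\frac{\partial}{\partial(q^2)}\Big(e_A\frac{\det A}{Q^2}\Big)=\frac{e_A}{v^TA^{-1}v}\Big(\frac\gamma4+\tr A^{-1}-2\frac{v^TA^{-2}v}{v^TA^{-1}v}\Big).
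\]
On the unit sphere, the right side is the divergence of the vector field $e_AA^{-1}v/(v^TA^{-1}v)$ in $\mathbb R^3$. The flux of this field through the sphere of radius $t$ is $4\pi t\langle e^{-\frac\gamma8(\tr A-t^2v^TAv)}\rangle$. Differentiating at $t=1$ shows that the right side has average $W(A)$. At $\gamma=0$ the average is $1$. The $q$ integrand in~\eqref{eq:sphere} is therefore
\begin{equation}
\partial_q\big(V(A)\Psi_1\big)-\big(1-W(A)\big)\big(\Psi_0(q)-\Psi_0(-q)\big).
\label{eq:parts}
\end{equation}
This gives three contributions to $-\Delta$. To identify them we substitute $z_{1,2}=w+2\tau\pm u$, so that $(z_1-z_2)\,dz_1dz_2=8u\,du\,d\tau$.

\emph{The bulk term.} The second term of~\eqref{eq:parts} gives $\int dz_1dz_2\,(z_1-z_2)\int dw\,\sgn(w)(1-W)\Psi_0(w)$. This is the second line of~\eqref{eq:K}, integrated against $\varphi$. The only singularity is at $z_2=w=1$, where $A_0=A_2=0$. There
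\[
W=\int_0^1\frac{d}{dy}\Big(y\,e^{-\frac\gamma8A_1(1-y^2)}\Big)dy=1 .
\]
So $1-W=O(z_2-w)$, and the integral converges absolutely as $q_*\uparrow1$.

\emph{The boundary $q=0$.} At fixed $u$ we have $\Psi_1(0)=\Psi_0'(0)=-\frac12\partial_\tau[\psi(\tau)/(4\tau^2-u^2)^2]$. The contribution is
\[
-4\int_{0<u<2\tau-1}du\,d\tau\ u\,V(\tau,u,0)\,\partial_\tau\frac{\psi(\tau)}{(4\tau^2-u^2)^2}.
\]
Integrating by parts in $\tau$ gives the third line of~\eqref{eq:K}.

\emph{The boundary $q=q_*$.} Here $A_0\to0$. We use the bounds
\[
1-e_A\lesssim A_2+1-v_1^2,\qquad
\Big\langle\frac1{v^TA^{-1}v}\Big\rangle\le\pi\sqrt{A_0A_1}.
\]
We also use that the average of $(v_0^2/A_0+v_2^2/A_2)^{-1}$ at fixed $v_1$ equals $\sqrt{A_0A_2}/(1-v_1^2)$. Together these show that $V\lesssim\sqrt{A_0A_2}$. They also show that, at fixed $t=A_2/A_0$,
\[
\frac{V}{\sqrt{A_0A_2}}\to\Lambda(z_1):=\int_0^1\frac{1-e^{-\frac\gamma8(z_1^2-1)(1-y^2)}}{1-y^2}\,dy .
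\]
The part of $\Psi_1$ containing $\Psi_0(-q_*)$ is bounded, so it drops out. In the other part, change variables from $z_2$ to $t\in(1,\infty)$. The measure $\sqrt{A_0A_2}\,dz_2/(z_2-q_*)^2$ tends to $2t^{-3/2}dt$ and is dominated by a multiple of it. So the contribution is
\[
-2\int\frac{dz_1}{z_1-1}\,\psi\Big(\frac{z_1-1}4\Big)\Lambda(z_1).
\]
With $z_1=1+4\tau$, this is the integral in the first line of~\eqref{eq:K}. We have proved~\eqref{eq:goal}.

\section{How Far an Enhancement Factor Can Go}
\label{sec:cor}

We now prove Corollary~\ref{cor}.

\subsection{The First Correction to the Ramp}

For $\tau\le\frac12$, substitute $w=1-\tau w'$ and $u=\tau u'$ in~\eqref{eq:K}. The domain of integration becomes fixed, and $\gamma A$ becomes $\xi$ times a function linear in $\tau$. The function $1-W$ is entire in $\gamma A$ and vanishes at the singular corner. So $K_{\xi/\tau}(\tau)/\tau$ is given by an entire function of $(\xi,\tau)$. To identify its first two Taylor coefficients in $\tau$, it suffices to use test functions $\psi(\tau)=\psi_0(\gamma\tau)$ with $\gamma\to\infty$.

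For these test functions $k_0\asymp N/\gamma$, and only horizontal strips occur once $\gamma$ is large. By~\eqref{eq:dom}, $\sum_\lambda\omega_\lambda(1-e^{-\Gamma_\lambda})=O(1)$. So by~\eqref{eq:diag} we may replace $\Sigma_\lambda$ by $\psi(|\lambda|/M)$ in~\eqref{eq:Delta}, at a cost of $O(\gamma^{-2})$.

Let $|\lambda|=k=M\tau$. Equation~\eqref{eq:Iasym} gives $I_\lambda=1+\tau+O(\tau^2+1/N)$, and we have $\Gamma_\lambda=\xi+O(\xi\tau)$. At $\alpha=2$,
\[
\mathcal Hp_k=k(M+k)p_k+k\sum_{0<j<k}p_jp_{k-j}.
\]
Taking the Hall inner products of $p_k/k$ with itself and with $\mathcal Hp_k/k$, we find
\[
\sum_{|\lambda|=k}\omega_\lambda=\frac2k,\qquad\sum_{|\lambda|=k}\omega_\lambda\Gamma_\lambda=\frac2k\,\xi(1+\tau).
\]
It follows that
\begin{equation}
\begin{split}
K_{\xi/\tau}(\tau)&=4\tau-2\tau(1+\tau)\big(1-e^{-\xi}+\xi\tau e^{-\xi}\big)+O(\tau^3)\\
&=2\tau(1+e^{-\xi})-2\tau^2\big(1-e^{-\xi}+\xi e^{-\xi}\big)+O(\tau^3).
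\end{split}
\end{equation}
Dividing by $(1+e^{-\xi})K_{\rm GOE}(\tau)$ proves part (a).

\subsection{The Lower Bound for Product Formulas}

Let $\xi_1$ and $\xi_2$ maximize and minimize $b$ on $\mathcal I$, and let $\varepsilon_i(\tau)$ be the relative error of $F_1F_2$ at $\xi_i$. We need only consider a sequence $\tau\to0$ along which both errors are $O(\tau)$. The function $F_2$ cancels in the ratio, so part (a) gives
\[
\frac{1+\varepsilon_1}{1+\varepsilon_2}=\text{const}\cdot\Big[1-\tau\big(b(\xi_1)-b(\xi_2)\big)+O(\tau^2)\Big].
\]
The constant must be $1$. Hence $|\varepsilon_1|+|\varepsilon_2|\ge\tau(b(\xi_1)-b(\xi_2))-O(\tau^2)$, which is the bound in part (b). It is attained by $F_1=1+e^{-\xi}$ and $F_2=K_{\rm GOE}(\tau)[1+\frac\tau2(b(\xi_1)+b(\xi_2))]$.

\subsection{The Corner at Half the Heisenberg Time}

In the second line of~\eqref{eq:K}, write $\sgn w=1-2\cdot\mathbf 1_{w<0}$. The first piece is analytic for $0<\tau<1$, by the substitution used above. Near $\tau=\frac12$, the second piece is $(2\tau-1)_+^3$ times a smooth function. Neither piece has a corner.

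The third line switches on at $\tau=\frac12$, where $A$ is the identity and $V=1-e^{-\gamma/4}$. Its initial slope is $4(1-e^{-\gamma/4})$. At the same point the slope of $\min(4\tau,2)$ drops by $4$. The net change is $-4e^{-\gamma/4}$, which proves part (c).

\section{Discussion}

We have computed the form factor of the Winer--Swingle model of broken time reversal on the scale of the Heisenberg time. The factor $1+e^{-rT}$ is correct at leading order in $T/t_H$. At the next order the relaxation of the order parameter and the discreteness of the spectrum no longer factorize. At that order the guess~\eqref{eq:guess} is too small for $rT<2$ and too large for $rT>2$. The Heisenberg time of a single sector also remains visible at every finite $rt_H$, as a corner whose size is exponentially small in the number of tunneling events.

Our results take $N\to\infty$ first and involve smoothing in time. We have not proved convergence at individual times, or estimates that are uniform when $rt_H$ grows with $N$. It would also be interesting to treat the models of~\cite{WS} with a broken finite group and unbroken time reversal. Proposition~\ref{prop:expand} does not depend on the initial spectrum, so within one symmetry sector the missing input is the analogue of~\eqref{eq:I} for a degenerate GOE spectrum.

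\appendix

\section{Appendix: From the Circle to the Hamiltonian}

Let $\hat\varphi(y)=\int\varphi(t)\cos(ty)\,dt$, which is a Schwartz function. The smoothed form factor in Theorem~\ref{thm:main} is the local pair statistic
\begin{equation}
\frac1N\,\E\sum_{i,j}f(E_i)f(E_j)\,\hat\varphi\big(N(E_i-E_j)\big).
\label{eq:pair}
\end{equation}
We compare it with the circle by driving two Dyson motions with the same noise, an idea taken from~\cite{BEYY,Bourgade}. See~\cite{Tsai,AL} for related results on the locality of Dyson Brownian motion.

\subsection{Reduction to Brownian Motion on the Line}

Let $H'$ be~\eqref{eq:model} with off-diagonal blocks $B$ and $B^\dagger$, where $B$ is complex symmetric with density proportional to $\exp(-N^2\tr BB^\dagger/2J^2)$. Every symmetric matrix has a Takagi factorization $U\Lambda U^T$, and $H_0$ is unitarily invariant. So the laws of the spectra of $H$ and $H'$ depend on the off-diagonal block only through its singular values.

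The singular values of $B$ have the same joint density as those of a real $N\times(N+1)$ Gaussian matrix with variance $J^2/N^2$. These interlace with the singular values of square Gaussian matrices of sizes $N$ and $N+1$. We apply rigidity for the GOE~\cite{EYY} and for square matrices~\cite{AEK}. For any $\varepsilon>0$, it says that the ordered singular values of $H_1$ and of $B$ lie within $N^{-1/2}N^{-2/3+\varepsilon}$ of the same quarter-circle quantiles. The exceptional event has probability smaller than any power of $N$.

The spectra of $H$ and $H'$ can therefore be coupled to agree within $o(1/N)$ outside such an event. By the moment bound below, we may replace $H$ by $H'$ in~\eqref{eq:pair}.

Next write $H_0=H_0'+H_0''$, a sum of independent GUE matrices in which $H_0''$ has variance $J^2/N^2$. The blocks $H_0''$ and $B$ together form a $2N\times2N$ GOE matrix with off-diagonal variance $J^2/N^2$, written in a complex basis. Fix $E\in(-2,2)$. The unfolded levels $x_i=\rho(E)(E_i-E)$ of $H'$ then have the law, at time $s_0=\gamma/2\pi^2$, of the solution of
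\begin{equation}
dx_i=dB_i+\frac12\Big(\sum_{j\ne i}\frac1{x_i-x_j}-h\Big)ds .
\label{eq:line}
\end{equation}
Here $h=0$, and the initial condition is the doubled spectrum of $H_0'$.

Extend the solution of~\eqref{eq:dbm} periodically to the line and add the constant velocity $-h_*/2$, where $h_*=-NE/\rho(E)$. This does not affect its pair statistics. The resulting process $\tilde x$ also solves~\eqref{eq:line}, with $h=h_*$ and principal value sums.

\subsection{Density Estimates}

For either system let $m_s(z)=h+\sum_j(x_j(s)-z)^{-1}$, with $\eta=\im z\ge1$. The mean $\E m_0(z)$ is bounded, and equals $h_*+i\pi+O(1/\eta)+o(1)$ as $N\to\infty$. For the CUE this follows from rotation invariance. For the GUE it follows because the mean distribution function is within $O(1/N)$ of the semicircle law~\cite{GT}.

The GUE and CUE are determinantal processes with projection kernels. For a linear statistic with $|F|\le1$, the inequality $\det(1+\cdot)\le e^{\tr(\cdot)}$ gives $\E e^{\sum F-\E\sum F}\le e^{\E\sum F^2}$. Apply this to the real and imaginary parts of $\pm\sqrt\eta/(x-z)$, periodized and centered in the circular case. It shows that $m_0-\E m_0=O(\eta^{-1/2})$ in every $L^p$ with $p<\infty$.

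It\^o's formula gives $dm=(\frac12mm'+\frac14m'')ds+d\mathcal M$, where $\mathcal M$ is a local martingale. We have $|m'|\le\im m/\eta$, $|m''|\le2\im m/\eta^2$ and $d\langle\mathcal M\rangle\le(\im m/\eta)^2ds$. Let $a\ge1\ge\varepsilon>0$, and let $\eta$ exceed a large multiple of $a^2/\varepsilon$. Stopping when $|m_s-m_0|=\varepsilon$ and using the exponential martingale inequality, we get
\begin{equation}
\mathbb P\Big(|m_0|\le a,\ \sup_{s\le s_0}|m_s-m_0|>\varepsilon\Big)\le4e^{-c_0\varepsilon^2\eta^2/a^2}
\label{eq:mart}
\end{equation}
for some $c_0>0$. This has two consequences.

First, $n$ levels in a unit interval force $\im m\ge n/2\eta$ above that interval. Take $a=n^{1/4}$, $\eta=n^{2/3}$ and $\varepsilon=1$. We conclude that the number of levels in a unit interval has bounded moments of all orders. The bounds are uniform in $N$, in the interval, and in $E$ on compact subsets of $(-2,2)$.

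Second, let $N\to\infty$ and then $L\to\infty$. For each fixed $z$ in the upper half plane, $m_s(Lz)\to h_*+i\pi$ in probability, uniformly in $s\le s_0$. So for each $\varepsilon>0$, with probability tending to one, both systems satisfy the following for all $s\le s_0$:
\begin{enumerate}
\item[(i)] the number of levels in any subinterval of $[-10L,10L]$ is within $\varepsilon L$ of its length;
\item[(ii)] for $|t|\le3L$, the far field $h+\sum_{|x_j|>4L}(x_j-t)^{-1}$ is within $\varepsilon$ of $h_*+\log\frac{4L+t}{4L-t}$.
\end{enumerate}
Property (i) is the continuity theorem for Herglotz functions. For (ii), subtract the levels in $[-4L,4L]$ from $m_s(Lz)$. The remainders are convergent Herglotz functions that are real analytic on $(-4,4)$, so they also converge locally uniformly there.

\subsection{The Coupling}

Label both systems in increasing order, with $x_0\le0<x_1$ and $\tilde x_0\le0<\tilde x_1$ at $s=0$. Put the missing labels of the finite system at $\pm\infty$. Both initial conditions converge locally to the same doubled sine process. We can therefore couple them so that $x_i(0)-\tilde x_i(0)\to0$ in probability for each $i$. Drive equal labels with the same $B_i$. This is consistent, because the finite system has exactly one label in each class modulo $M$.

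Let $0\le\chi\le1$ be a smooth cutoff on the scale $L$, equal to $1$ on $[-L,L]$ and supported in $[-2L,2L]$. Put
\[
\mathcal D=\sum_i\Big|\int_{\tilde x_i}^{x_i}\chi\Big|=\int\chi\,|n-\tilde n|,
\]
where $n(t)=\max\{i:x_i\le t\}$ and $\tilde n$ is defined likewise. Fix a small $\varepsilon$. Stop the process when (i) or (ii) fails, or when $\mathcal D$ reaches $\varepsilon L^2$. Call a label \emph{inner} if $|x_i|\le4L$. Before stopping, (i) gives $|n-\tilde n|=O(\varepsilon L)$ on $[-10L,10L]$. Hence $|x_i-\tilde x_i|=O(\varepsilon L)$ for all inner labels, and only inner labels contribute to $\mathcal D$.

The differences $x_i-\tilde x_i$ have finite variation, so It\^o's formula for $\mathcal D$ has no local time term. Let $\sigma_i=\pm1$ be their signs. The drift of $\mathcal D$ has three parts.

The It\^o correction is $\frac12\sum\sigma_i(\chi'(x_i)-\chi'(\tilde x_i))=O(\varepsilon)$.

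The interaction with labels that are not inner contributes $O(\varepsilon L)$. This follows from (ii), because the inner labels differ from $\{i:|\tilde x_i|\le4L\}$ only by $O(\varepsilon L)$ levels near $\pm4L$.

Finally, each inner pair contributes $\frac12[k(x_i,x_j)-k(\tilde x_i,\tilde x_j)]$, where
\[
k(t,t')=\frac{\sigma_i\chi(t)-\sigma_j\chi(t')}{t-t'}.
\]
Since $\chi\ge0$,
\[
\sigma_i\,\partial_tk\le\frac{\chi(t')-\chi(t)-\chi'(t)(t'-t)}{(t-t')^2}\le\frac12\|\chi''\|_\infty=O(L^{-2}),
\]
and the same bound holds for $\sigma_j\partial_{t'}k$. The segment from $(\tilde x_i,\tilde x_j)$ to $(x_i,x_j)$ avoids the diagonal, because both systems are ordered. So each pair contributes at most $O(\varepsilon/L)$, and there are $O(L^2)$ pairs.

The total drift is thus at most $O(\varepsilon L)$. On the event $\mathcal D(0)\le1$, whose probability tends to one, the stopped value of $\mathcal D$ has mean $O(1+\varepsilon L)$. By Markov's inequality, the threshold $\varepsilon L^2$ is reached with probability tending to zero. As $\varepsilon$ is arbitrary, $\mathcal D(s_0)/L\to0$ in probability when $N\to\infty$ and then $L\to\infty$.

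So all but $o(L)$ of the levels in $[-L,L]$ are matched to within $o(1)$. Let $\chi_1$ be smooth and supported in $(-1,1)$, with integral $1$. By the moment bounds and the rapid decay of $\hat\varphi$, the statistic
\[
\frac1L\,\E\sum_{i,j}\chi_1(x_i/L)\,\hat\varphi\big(N(x_i-x_j)/\rho(E)\big)
\]
has the same iterated limit in the two systems. For the periodic system, rotation invariance, Poisson summation and~\eqref{eq:goal} identify this limit as $\int\varphi(t)K_{\gamma(E)}(Nt/t_H(E))\,dt$.

Multiply the statistic by $f^2(E)\rho(E)/N$ and integrate over $E$. For each fixed $L$, the moment bounds and the continuity of $f$ show that the result differs from~\eqref{eq:pair} by $o(1)$ as $N\to\infty$. Dominated convergence in $E$ now gives Theorem~\ref{thm:main}. \qed

\end{document}
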